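# EXACT RATES OF CONVERGENCE IN EMPIRICAL BAYES AND EXTENDED SEQUENCE-COMPOUND PROBLEMS FOR EXPONENTIAL FAMILIES WITH ARBITRARY CARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The component problem is squared error loss estimation of a function $\ell(\theta)$ of a bounded natural parameter in a one-parameter exponential family. The carrier measure has infinite support and need not be smooth in any sense.

Part I determines the best exponent $\gamma$ for which the excess risk can be $O(n^{-\gamma+\epsilon})$, in every such family whose natural parameter space is the whole line. If $\ell$ is not entire, $\gamma=0$. Otherwise, with $Q_j$ the monic orthogonal polynomials of the carrier,

$$\gamma=\liminf_{j\to\infty}\frac{\log\big(j!/\|\ell(d/dx)Q_j\|\big)}{\log\big(j!/\|Q_j\|\big)} .$$

The exponent is the same whether the rate is required uniformly or only at each fixed prior. It is also the exponent of the $k$-extended sequence-compound problem, for every $k$. One consequence is that, among families whose Laplace transform is entire of finite order, only the Normal admits a polynomial rate for its mean.

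Part II finds the rates that can be guaranteed for estimating $\theta$ when the carrier has an arbitrary Lebesgue density $h$. The rate $\exp(-c\log n/\log\log n)$ is always attainable. The rate $n^{-1/\rho+o(1)}$ is attainable when the Laplace transform is entire of order $\rho$. Apart from the value of $c$, neither can be improved, even for positive and infinitely differentiable $h$. Their square roots are the corresponding sharp rates in the linear loss two-action problem.

# PART I. THE RATE IN A GIVEN FAMILY

## INTRODUCTION

Johns and Van Ryzin (1972) and Yu (1970) obtained empirical Bayes rates under integrability conditions that involve the carrier density $h$ and the prior together. In his §1.6, Yu avoided derivatives of $h$ by estimating the marginal density relative to the carrier, which is a Laplace transform for every $h$. This raises the question of what rate a given carrier actually permits. Yu also treated the extended problem of Swain (1965), obtaining $n^{-1/2}$ in certain discrete families and $n^{-1/(k+4)}$ in the Normal.

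Singh (1979) and Li, Gupta and Liese (2005) reached rates $n^{-1+\epsilon}$ and $n^{-1}\log^C n$, again under conditions on $h$ and the prior. For bounded Normal and Poisson means the minimax excess risk is now known to be of order $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu (2021), Chen and Wu (2026)). Kang, Polyanskiy and Teh (2026) considered functions of the parameter in these two families. Those results resolve logarithmic factors, which ours do not. Theorem 1.1 instead gives the exact exponent for an arbitrary carrier with all exponential moments and an arbitrary continuous estimand. Even for $\ell(\theta)=\theta$, it takes every value in $[0,1]$.

Several tools are borrowed. Orthogonal series were used in empirical Bayes estimation by Walter and Hamedani (1991). Chen and Wu (2026) bounded Normal regret through derivative inequalities for polynomials. Our lower bounds use two-point moduli, as in Donoho and Liu (1991), and the familiar duality between moment matching and polynomial approximation. Chen, Gu and Kwon (2025) obtained subpolynomial lower bounds for non-analytic functionals in the Normal model. The recursion in the appendix adapts the gradient method of Hazan, Agarwal and Kale (2007). The step that removes all regularity of the carrier is Lemma 1.2.

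**Notational Conventions.** Let $\mu$ be a probability measure on the line with infinite support, and put

$$M(\theta)=\int e^{\theta x}d\mu,\qquad \Omega=\{\theta: M(\theta)<\infty\},\qquad p_\theta(x)=e^{\theta x}/M(\theta).$$

The parameter lies in a nondegenerate compact interval $\Theta$ interior to $\Omega$. After tilting $\mu$ and rescaling $x$, we take $\Theta=[-1,1]$, so that $C^{-1}e^{-|x|}\le p_\theta(x)\le Ce^{|x|}$.

The estimand $\ell$ is real, continuous and nonconstant on $\Theta$, and $B=\max_\Theta|\ell|$. We call it entire if it is the restriction of an entire function. The norm and inner product are those of $L_2(\mu)$. A signed measure $\nu$ on $\Theta$ has total variation norm $|\nu|$, Jordan parts $\nu^\pm$ and transform $L\nu(x)=\int e^{\theta x}d\nu(\theta)$.

Positive constants $C,c$ may change from line to line. They may depend on $\mu,\ell,k$ and on fixed auxiliary quantities such as $\epsilon,s,b$, but not on sample sizes or degrees.

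## CHAPTER 1. SQUARED ERROR LOSS ESTIMATION

### 1.1. The Empirical Bayes and Extended Problems.

A prior $G$ on $\Theta$ gives the marginal $\mu$-density $f_G=\int p_\theta\,dG$ and the Bayes estimate $\psi_G=\int \ell p_\theta\,dG/f_G$. An estimate $\psi_n$ based on $X_1,\dots,X_n$, i.i.d. with density $f_G$, has excess risk

$$\mathcal E_n(\psi_n,G)=E\int(\psi_n-\psi_G)^2f_G\,d\mu. \tag{1.1}$$

Write $\mathcal E_n=\inf_{\psi_n}\sup_G\mathcal E_n(\psi_n,G)$.

In the sequence-compound problem, $\underline\theta=(\theta_1,\theta_2,\dots)$ is an arbitrary sequence in $\Theta$. The $X_i$ are independent with densities $p_{\theta_i}$, and the $i$-th estimate $\phi_i$ depends on $X_1,\dots,X_i$. The $k$-extended regret is

$$D_n^k(\underline\theta,\underline\phi)=\frac1{n-k+1}\Big\{\sum_{i=k}^nE(\phi_i-\ell(\theta_i))^2-\inf_\psi\sum_{i=k}^nE\big(\psi(X_{i-k+1},\dots,X_i)-\ell(\theta_i)\big)^2\Big\}. \tag{1.2}$$

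Yu bounded $|D_n^k|$. We bound $D^k_n$ from above, since negative regret is an advantage. As usual, every procedure satisfies

$$\mathcal E_n\le\sup_{\underline\theta}D_n^k(\underline\theta,\underline\phi). \tag{1.3}$$

To see this, take the $\theta_i$ i.i.d. $G$ and bound the infimum in (1.2) by using $\psi_G(X_i)$. Then $ED_n^k$ is at least the average excess risk of the functions $\phi_i(X_1,\dots,X_{i-1},\cdot)$. By convexity, this is at least the excess risk of their average.

A finite positive measure $\lambda$ on $\Theta$ defines the prior $G_\lambda=M\lambda/c_\lambda$, where $c_\lambda=\int M\,d\lambda$. Its marginal density is $L\lambda/c_\lambda$ and its Bayes estimate is $L(\ell\lambda)/L\lambda$.

**Lemma 1.1.** Suppose $c_{\lambda_\pm}\ge1$ and $n\|\sqrt{L\lambda_+}-\sqrt{L\lambda_-}\|^2\le1/4$. Then the laws of $(X_1,\dots,X_n)$ under the two priors have a common minorant of mass at least $1/2$.

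**Proof.** The square roots of the marginal densities are the projections of $\sqrt{L\lambda_\pm}$ onto the unit ball of $L_2(\mu)$. Projection is a contraction, so their distance $H$ satisfies $nH^2\le1/4$. The total variation distance between the product laws is at most $\sqrt nH$. ∎

### 1.2. Summary and Some Useful Results.

For the rest of this chapter, $\Omega=\mathbb R$. Let $Q_j$ be the monic orthogonal polynomial of degree $j$ for $\mu$, and $q_j=Q_j/\|Q_j\|$. Its zeros are real and simple. Let $Z_j$ be their largest modulus, with $Z_0=0$. If $\ell(z)=\sum\ell_iz^i$ is entire, let $\ell(\partial)=\sum\ell_i(d/dx)^i$ act on polynomials, and define

$$u_j=\frac{\|Q_j\|}{j!},\qquad v_j=\frac{\|\ell(\partial)Q_j\|}{j!},\qquad \gamma=\liminf_{j\to\infty}\frac{\log(1/v_j)}{\log(1/u_j)}. \tag{1.4}$$

If $\ell$ is not entire, put $\gamma=0$. Theorem 1.1 will show that $\gamma$ is the exact exponent in both problems. Informally, the $j$-th perturbation of the prior takes $u_j^{-2}$ observations to detect and costs $v_j^2$ while it remains undetected.

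Since $Q_j$ has least norm among monic polynomials of degree $j$, we have $u_j\le\|x^j\|/j!\le b^{-j}\|e^{b|x|}\|$ for every $b>0$. Hence

$$u_j^{1/j}\to0,\qquad \sum_ju_j^\epsilon<\infty\quad\text{for every }\epsilon>0. \tag{1.5}$$

Also $\gamma\le1$. Indeed, if $\ell_d$ is the first nonzero coefficient of $\ell$, the same extremal property gives $v_j\ge|\ell_d|u_{j-d}$, and $u_{j-d}\ge u_j$ infinitely often.

For entire $\ell$, the polynomial $e_i=\ell(\partial)x^i/i!$ is the coefficient of $z^i$ in $\ell(z)e^{zx}$. Cauchy's estimate gives $\|e_i\|\le C_bb^{-i}$ for every $b$. Thus, if $\nu$ has moments $\nu_i$,

$$L\nu=\sum_i\nu_ix^i/i!,\qquad L(\ell\nu)=\sum_i\nu_ie_i\qquad\text{in }L_2(\mu). \tag{1.6}$$

For an irregular carrier $Z_j$ can grow very rapidly. The next lemma shows that $u_j$ is then correspondingly small.

**Lemma 1.2.** For every $\epsilon>0$,

$$\int e^{Z_j+|x|}q_j^2\,d\mu\le Cu_j^{-\epsilon}.$$

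In particular, $e^{Z_j}\le Cu_j^{-\epsilon}$.

**Proof.** Let $j\ge1$ and write $Q_j=(x-z)R$ with $|z|=Z=Z_j$. Orthogonality of $Q_j$ and $R$ gives $z\|R\|^2=\langle xR,R\rangle$, so $Z\|R\|\le\|xR\|$. The set $|x|<Z/2$ therefore contributes at most a quarter of $\|xR\|^2$. Off that set, $|R(x)|\le|3x|^{j-1}$. Since $xR$ is monic of degree $j$,

$$\|Q_j\|^2\le\|xR\|^2\le\int_{|x|\ge Z/2}(3x)^{2j}d\mu. \tag{1.7}$$

Consequently, for every $b>0$,

$$u_j^2\le\int_{|x|\ge Z/2}e^{6|x|}d\mu\le C_be^{-2bZ}.$$

Moreover $|Q_j(x)|/j!\le(|x|+Z)^j/j!\le e^{|x|+Z}$. Using the last display with $b+2$ in place of $b$, we get

$$\int e^{b(Z+|x|)}q_j^2\,d\mu\le u_j^{-2}e^{(b+2)Z}\int e^{(b+2)|x|}d\mu\le C_bu_j^{-3}.$$

Apply Jensen's inequality to the probability measure $q_j^2\,d\mu$, with $b\ge\max(1,3/\epsilon)$. ∎

**Lemma 1.3.** If $F$ is real and $|F^{(i)}(x)|\le e^{|x|}$ for all $i\ge0$ and all $x$, then $|\langle F,q_j\rangle|\le Cu_j^{1-\epsilon}$, with $C$ independent of $F$.

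**Proof.** Let $I$ be the polynomial of degree less than $j$ that interpolates $F$ at the zeros of $Q_j$ (with $I=0$ if $j=0$). The Lagrange remainder formula gives

$$|F-I|\le e^{Z_j+|x|}|Q_j|/j!=e^{Z_j+|x|}u_j|q_j|.$$

Since $\langle I,q_j\rangle=0$, Lemma 1.2 applies. ∎

### 1.3. Necessary Conditions for a Rate.

Call the problem *$s$-stable* if

$$\|L(\ell\nu)\|\le C\|L\nu\|^s\quad\text{whenever }|\nu|\le1. \tag{1.8}$$

It is trivially $0$-stable. We give the set of priors the total variation metric, in which it is complete.

**Lemma 1.4.** Let $s>0$. Suppose some procedure has $\mathcal E_n(\psi_n,G)=O(n^{-s})$ for each $G$ in a set of the second category. Then $s\le1$, and the problem is $s'$-stable for every $0<s'<s$.

**Proof.** We may assume $|\psi_n|\le B$. The risk of $\psi_n$ and the Bayes risk are then continuous in $G$. Hence the sets

$$\{G:\mathcal E_n(\psi_n,G)\le Nn^{-s}\text{ for all }n\},\qquad N=1,2,\dots,$$

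are closed, and one of them contains a ball about some $G_0$.

For $|\nu|\le1$ put $D=L\nu$ and

$$\lambda_\pm=G_0/M+\eta(\delta_0+\nu^\pm),\qquad J_\pm=L\lambda_\pm,$$

where $\delta_0$ is the unit mass at $0$. Fix $\eta\in(0,1)$ so small that both priors $G_{\lambda_\pm}$ lie in the ball for every such $\nu$. We have

$$1\le c_{\lambda_\pm}\le C,\qquad \eta\le J_\pm\le Ce^{|x|},\qquad J_+-J_-=\eta D.$$

Thus $\|\sqrt{J_+}-\sqrt{J_-}\|^2\le\|D\|^2/4$, and both marginal densities are bounded below by a positive constant.

Let $\psi_\pm$ be the two Bayes estimates. By Lemma 1.1 and the inequality $(a-\psi_+)^2+(a-\psi_-)^2\ge(\psi_+-\psi_-)^2/2$, the two excess risks sum to at least $c\|\psi_+-\psi_-\|^2$ whenever $n\|D\|^2\le1$. Taking the largest such $n$ gives

$$\|\psi_+-\psi_-\|\le C\|D\|^s.$$

If $\|D\|=0$, this follows by letting $n\to\infty$. If $\|D\|>1$, it is trivial.

Now $\eta\{L(\ell\nu)-\psi_-D\}=(\psi_+-\psi_-)J_+$. Here $\psi_\pm$ are bounded and $e^{|x|}$ lies in every $L_p(\mu)$, $p<\infty$. Hölder's inequality therefore yields, for every $\epsilon\in(0,1)$,

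$$\|L(\ell\nu)-\psi_-D\|\le C\|D\|^{s(1-\epsilon)}. \tag{1.9}$$

Suppose $s>1$. Take $\nu=t\delta_\theta$ and let $t\downarrow0$. Then $\psi_-$ depends on neither $t$ nor $\theta$, and (1.9) forces $\ell(\theta)=\psi_-$ a.e. for each $\theta$. This is impossible because $\ell$ is not constant.

So $s\le1$. Since $\psi_-$ and $\|D\|$ are bounded, (1.9) gives the stability. ∎

**Lemma 1.5.** Suppose the problem is $s$-stable, $0\le s\le1$. If $s>0$, then $\ell$ is entire. In every case $\gamma\ge s$.

**Proof.** For bounded measurable $\chi$ put $M_\chi(z)=\int\chi(x)e^{zx}d\mu$, so that

$$\int\ell M_\chi\,d\nu=\langle L(\ell\nu),\chi\rangle.$$

If $|\nu|\le1$ and $\nu$ annihilates the polynomials of degree at most $N$, then $\|L\nu\|\le\sum_{i>N}\|x^i\|/i!$. Let $d_N$ denote uniform distance on $\Theta$ from those polynomials. By the Hahn–Banach theorem and (1.8),

$$d_N(\ell M_\chi)\le C\Big(\sum_{i>N}\|x^i\|/i!\Big)^s. \tag{1.10}$$

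If $s>0$, the $N$-th root of the right side tends to $0$. So $\ell M_\chi$ is entire, by (F2) of the appendix.

Given $r>1$, let $\chi$ be the indicator of an interval $[x_0,x_0+1/r]$ of positive measure. For $|z|\le r$ the real part of $e^{-zx_0}M_\chi(z)$ is positive, so $M_\chi$ has no zero in that disc. Thus $\ell$ continues analytically to every disc, and is entire.

It remains to prove $\gamma\ge s$ for entire $\ell$. Fix $\epsilon\in(0,1/3)$ and put $N=\lceil\epsilon\log(1/u_j)\rceil$. By (1.5), $N\ge j$ for large $j$.

On polynomials in $\theta$ of degree at most $N$, consider the linear functional that sends $\theta^i$ to $Q_j^{(i)}(0)/j!$. These numbers vanish for $i>j$, and have modulus at most $Z_j^{j-i}/(j-i)!$ for $i\le j$. By (F1) and Lemma 1.2, the norm of the functional relative to the supremum norm on $\Theta$ is at most

$$K=3^Ne^{Z_j}\le Cu_j^{-3\epsilon}.$$

It is therefore represented by a signed measure $\nu$ with $|\nu|\le K$. By (1.6), both $L\nu-Q_j/j!$ and $L(\ell\nu)-\ell(\partial)Q_j/j!$ have norm at most $C_bKb^{-N}$. With $b=e^{2/\epsilon}$, this is at most $Cu_j$.

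Applying (1.8) to $\nu/K$ gives

$$v_j\le CK^{1-s}u_j^s+Cu_j\le Cu_j^{s-3\epsilon}.$$

Let $j\to\infty$ and then $\epsilon\to0$. ∎

### 1.4. Main Result and Examples.

**Theorem 1.1.** Let $\Omega=\mathbb R$. Then $0\le\gamma\le1$, and the following hold.

(a) There is an empirical Bayes procedure, and for each $k$ a sequence-compound procedure, such that for every $s<\gamma$,

$$\sup_G\mathcal E_n(\psi_n,G)=O(n^{-s}),\qquad \sup_{\underline\theta}D_n^k(\underline\theta,\underline\phi)=O(n^{-s}).$$

(b) Let $s>\gamma$. For every empirical Bayes procedure, the priors at which $\mathcal E_n(\psi_n,G)=O(n^{-s})$ form a set of the first category. In particular, the rate fails at some fixed prior. No sequence-compound procedure has $\sup_{\underline\theta}D_n^k=O(n^{-s})$.

**Proof.** Lemma 1.5 with $s=0$ gives $\gamma\ge0$, and $\gamma\le1$ was shown in §1.2. Part (b) follows from Lemmas 1.4 and 1.5, Baire's theorem and (1.3).

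For (a) we may suppose $\gamma>0$. In Lemma A.1 of the appendix use the kernels

$$W_t(z,y)=\sum_{j:\ tu_j^2\ge1}q_j(z)q_j(y),\qquad V_t(z,y)=\sum_{j:\ tu_j^2\ge1}q_j(z)\,(\ell(\partial)q_j)(y). \tag{1.11}$$

These are finite sums, and they depend on neither $s$ nor $n$.

Fix $s,\epsilon>0$ with $s+2\epsilon<\gamma$, and put $c_j(\theta)=E_\theta q_j(X)$. Lemmas 1.2 and 1.3 and the definition of $\gamma$ give, uniformly in $\theta$,

$$|c_j(\theta)|\le Cu_j^{1-\epsilon},\qquad (E_\theta q_j^2)^{1/2}\le Cu_j^{-\epsilon},\qquad \|\ell(\partial)q_j\|=\frac{v_j}{u_j}\le Cu_j^{s+2\epsilon-1}. \tag{1.12}$$

We claim that, in $L_2(\mu)$,

$$p_\theta=\sum_jc_j(\theta)q_j,\qquad \ell(\theta)p_\theta=\sum_jc_j(\theta)\,\ell(\partial)q_j. \tag{1.13}$$

The Taylor polynomials $F_N=\sum_{i\le N}(\theta x)^i/i!$ satisfy the hypothesis of Lemma 1.3. So in the identity

$$\ell(\partial)F_N=\sum_j\langle F_N,q_j\rangle\,\ell(\partial)q_j$$

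the $j$-th term has norm at most $Cu_j^{s+\epsilon}$, uniformly in $N$. By (1.6), $F_N\to e^{\theta x}$ and $\ell(\partial)F_N\to\ell(\theta)e^{\theta x}$ in $L_2(\mu)$. Dominated convergence proves the second identity in (1.13). The first is proved in the same way.

Minkowski's inequality, (1.12) and (1.5) now give

$$(E_\theta\|W_t(X,\cdot)\|^2)^{1/2}\le C\sum_{tu_j^2\ge1}u_j^{-\epsilon}\le Ct^\epsilon,$$

$$(E_\theta\|V_t(X,\cdot)\|^2)^{1/2}\le C\sum_{tu_j^2\ge1}u_j^{s+\epsilon-1}\le Ct^{(1-s)/2}.$$

By (1.13), the biases satisfy

$$\|E_\theta W_t-p_\theta\|+\|E_\theta V_t-\ell(\theta)p_\theta\|\le C\sum_{tu_j^2<1}u_j^{s+\epsilon}\le Ct^{-s/2}.$$

Take $T=\epsilon\log n$ in Lemma A.1. Since $\Omega=\mathbb R$, we have $\sup_\theta P_\theta(|X|>T)\le C/n$. Both regrets are therefore at most $Cn^{5k\epsilon-s}$. As $\epsilon$ and $\gamma-s$ can be arbitrarily small, (a) follows. ∎

**Remark.** For entire $\ell$ the exponent does not depend on the interval $\Theta$. Rescaling $x$ by $a$ multiplies $u_j$ and $v_j$ by $a^j$, which leaves $\gamma$ unchanged by (1.5). So concentric intervals have the same exponent. By the theorem, enlarging an interval cannot raise its exponent, and each interval lies in a concentric enlargement of any other.

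The theorem gives a necessary and sufficient condition for the nearly parametric rates sought by Singh (1979).

**Corollary 1.1.** Let $\Omega=\mathbb R$ and $\ell(\theta)=\theta$. Every rate $n^{-s}$ with $s<1$ is attainable if and only if $\|Q_j'\|/\|Q_j\|=O(u_j^{-\epsilon})$ for every $\epsilon>0$. It suffices that these ratios grow at most exponentially.

**Proof.** The ratio is $v_j/u_j$. Apply (1.4) and (1.5). ∎

**Example 1** (Normal). For $\mu=N(0,1)$ we have $u_j=(j!)^{-1/2}$ and $Q_j'=jQ_{j-1}$. Thus $\gamma=1$ for linear $\ell$. Yu's upper bound $n^{-1/(k+4)}$ becomes $n^{-1+\epsilon}$ for every $k$.

**Example 2** (Poisson). For $\mu$ Poisson with mean $1$, again $u_j=(j!)^{-1/2}$, and

$$Q_j(x)=\sum_{i=0}^j\binom ji(-1)^{j-i}x(x-1)\cdots(x-i+1).$$

For the mean $\ell(\theta)=e^\theta$, we have $\ell(\partial)Q_j=Q_j(x+1)=Q_j+jQ_{j-1}$, so $\gamma=1$. For $\ell(\theta)=\theta$, the nonzero terms of $Q_j'(0)$ all have the same sign, so $|Q_j'(0)|\ge(j-1)!$. Then $v_j\ge c/j$ and $\gamma=0$.

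**Corollary 1.2.** Suppose $M$ is entire of finite order, as it is for every bounded or sub-Gaussian carrier. The mean $\ell(\theta)=E_\theta X$ has $\gamma>0$ if and only if the family is Normal, and then $\gamma=1$.

**Proof.** If $\gamma>0$, then $\ell=M'/M$ is entire, so $M$ has no complex zeros. By (F4), $\mu$ is Normal. The converse is Example 1. ∎

Thus there is no polynomial rate for the mean of a truncated Normal, or for the mean of an exponential truncated to a bounded interval.

# PART II. RATES WITHOUT CONDITIONS ON $h$

## INTRODUCTION

Theorem 1.2 of Yu (1970), for the two-action problem, and the results of Singh (1976), for estimation, give polynomial rates without smoothness of $h$. Both retain integrability conditions involving $h$. In Yu's examples these reduce to moment conditions on the prior, and one might expect a bounded parameter to suffice in general.

Chapter 2 shows that it does not, and finds the rates that do hold for every $h$. A rate of the form in Theorem 2.1 was obtained for analytic estimands in the Normal and Poisson families by Kang, Polyanskiy and Teh (2026). Our kernels for that theorem are dual-basis kernels like those in Yu's appendix, but with fixed support and growing order.

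## CHAPTER 2. ESTIMATION AND TWO-ACTION PROBLEMS IN LEBESGUE FAMILIES

### 2.1. Upper Bounds.

In this chapter $d\mu=h\,dx$, where $h$ is merely measurable. Write $\Lambda_n=\log n/\log\log n$.

Fix a bounded set $\Gamma$ of positive Lebesgue measure on which $h$ is bounded away from zero. For every real polynomial $R=\sum_{i\le N}r_ix^i$, $N\ge1$,

$$\max_i|r_i|\le C^N\Big(\int_\Gamma R^2d\mu\Big)^{1/2}. \tag{2.1}$$

Indeed, by Chebyshev's inequality, $|R|\le C(\int_\Gamma R^2d\mu)^{1/2}$ on a subset of $\Gamma$ having half its Lebesgue measure. Then (F3) and (F1) apply.

**Theorem 2.1.** Let $\Omega$ be arbitrary, and let $\ell$ be analytic in a neighborhood of $\Theta$. For each $k$ there are procedures and a constant $c>0$ with

$$\sup_G\mathcal E_n(\psi_n,G)=O(e^{-c\Lambda_n}),\qquad \sup_{\underline\theta}D_n^k=O(e^{-c\Lambda_n}).$$

**Proof.** Let $m\ge1$. By (2.1) and the Riesz representation theorem, there are functions $K_0,\dots,K_{2m}$, vanishing off $\Gamma$, such that

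$$\langle K_i,R\rangle=R^{(i)}(0)\ \text{ for }\deg R\le4m,\qquad \|K_i\|\le C^m(2m)!.$$

On $\Gamma$, the function $e^{\theta x}$ differs from its Taylor polynomial of degree $4m$ by at most $C^m/(4m)!$. Hence

$$|M(\theta)E_\theta K_i(X)-\theta^i|\le C^m/(2m)!,\qquad E_\theta K_i^2\le C^m(2m)!^2.$$

By (F2) and (F1), there is a polynomial $\sum_{d\le m}a_d\theta^d$ within $Ce^{-cm}$ of $\ell$ on $\Theta$, with $|a_d|\le C3^m$. Put

$$W(z,y)=\sum_{i\le m}K_i(z)\frac{y^i}{i!},\qquad V(z,y)=\sum_{i,d\le m}a_dK_{i+d}(z)\frac{y^i}{i!}.$$

Since $\sum_{i>m}|y|^i/i!\le2^{-m}e^{2|y|}$, these kernels satisfy (A.1) with

$$A=S=C^m(2m)!^2e^{2T},\qquad \beta=Ce^{2T-cm}.$$

At step $t$ take $m=\lceil\eta\Lambda_{t+16}\rceil$, with $\eta$ so small that $\{C^m(2m)!^2\}^{k+1}=O(\sqrt t)$. Because $\Theta$ is interior to $\Omega$, we have $\sup_\theta P_\theta(|X|>T)\le Ce^{-cT}$. Splitting the sum in (A.2) at $t=\sqrt n$ bounds both regrets by

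$$Ce^{CT}(n^{-1/2}+e^{-c\Lambda_n})+Ce^{-cT}.$$

Take $T$ to be a sufficiently small multiple of $\Lambda_n$. ∎

**Theorem 2.2.** Let $M$ be entire of order $\rho<\infty$. Let $\sigma$ be the order of $\ell$, with $\sigma=\infty$ if $\ell$ is not entire, and put $\tau=\max(\rho,\sigma)$. Then

$$1/\tau\le\gamma\le\rho/\tau.$$

In particular, $\gamma\ge1/\rho$ for $\ell(\theta)=\theta$.

**Proof.** Note that $\rho\ge1$, since $\mu$ is not degenerate. Applied to the Taylor coefficients of $M$, (F4) gives for every $\rho'>\rho$

$$\|x^i\|\le(Ci^{1-1/\rho'})^i,\qquad i\ge1. \tag{2.2}$$

For the lower bound, suppose $\tau<\tau'<\infty$ and put $a=1-1/\tau'$. By (2.1), $\|Q_j\|\ge C^{-j}$. Together with (1.7), this gives, for $j\ge2$ and every $N\ge1$,

$$C^{-j}\le3^j(2/Z_j)^N\|x^{j+N}\|.$$

Take $N=j\lceil\log j\rceil$ and use (2.2) with $\rho'=\tau'$. This yields $Z_j\le C(j\log j)^a$. Consequently

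$$\|(|x|+Z_j)^r\|\le(Cj^a\log j)^r,\qquad 0\le r\le j.$$

We also have

$$|Q_j^{(i)}(x)|/j!\le(|x|+Z_j)^{j-i}/(j-i)!,\qquad |\ell_i|\le C(i!)^{-1/\tau'},\qquad 1/r!\le e^jj^{-r}.$$

It follows that

$$v_j\le Ce^{2j}\sum_{i\le j}j^{-i/\tau'}(Cj^{-1/\tau'}\log j)^{j-i}\le(C\log j)^jj^{-j/\tau'}.$$

Since $u_j\ge(Cj)^{-j}$, (1.4) gives $\gamma\ge1/\tau'$.

For the upper bound, let $0<s<\gamma$. By Theorem 1.1(a) and Lemma 1.4, the problem is $s$-stable. From (1.10) with $\chi=1$ and (2.2),

$$d_N(\ell M)\le C^NN^{-Ns/\rho'}.$$

By (F2), $\ell M$ has order at most $\rho'/s$. By (F4), so does the entire quotient $\ell$. Letting $s\uparrow\gamma$ and $\rho'\downarrow\rho$, and recalling that $\gamma\le1$, we obtain $\tau\le\rho/\gamma$. ∎

**Remark.** For bounded support $\rho=1$, so $\gamma=1/\max(1,\sigma)$ for every $h$. For the Normal, the upper bound $\min(1,2/\sigma)$ equals the exponent achieved in Theorem 3 of Kang, Polyanskiy and Teh (2026).

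### 2.2. The Two-Action Problem and Sharpness.

Now let $\ell(\theta)=\theta$ and fix $\theta_0\in(-1,1)$. In the two-action problem one decides whether $\theta\le\theta_0$, and an error costs $|\theta-\theta_0|$. At the prior $G_\lambda$, the excess risk of a test is

$$c_\lambda^{-1}\int|\alpha_\lambda(x)|\,P(\text{the test at }x\text{ differs from the Bayes test})\,d\mu(x), \tag{2.3}$$

where $\alpha_\lambda(x)=\int(\theta-\theta_0)e^{\theta x}d\lambda$. The Bayes test follows the sign of $\alpha_\lambda$.

Let $\mathcal T_n$ be the minimax excess risk. Lemma 2.4 of Yu (1970) states that the test which compares $\psi_n$ with $\theta_0$ has excess risk at most $\mathcal E_n(\psi_n,G)^{1/2}$. Thus

$$\mathcal T_n\le\mathcal E_n^{1/2}. \tag{2.4}$$

**Theorem 2.3.** Each of the following occurs for some $h$ that is positive and infinitely differentiable on the whole line.

(a) Given $1<\rho<\infty$: $M$ is entire of order $\rho$, and

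$$\mathcal E_n=n^{-1/\rho+o(1)},\qquad \mathcal T_n=n^{-1/(2\rho)+o(1)}.$$

(b) $\Omega=\mathbb R$, and both $\mathcal E_n$ and $\mathcal T_n$ equal $n^{-o(1)}$.

(c) Given $\omega>1$: $\Omega=(-\infty,\omega)$, and both $\mathcal E_n$ and $\mathcal T_n$ lie between $e^{-C\Lambda_n}$ and $e^{-c\Lambda_n}$ for all large $n$.

**Proof.** By Theorems 1.1, 2.1 and 2.2 and (2.4), it suffices to construct $h$ and bound $\mathcal T_n$ from below.

*The carrier.* For $i\ge1$ put, in the three cases respectively,

$$x_i=i^{2(1-1/\rho)},\qquad x_i=i^2/\log(i+2),\qquad x_i=i^2/\omega.$$

In each case $x_i\uparrow\infty$, $x_{i+1}-x_i\ge c/i$ and $\limsup x_i/i^2<1$. Let $\kappa_i$ be a smooth probability density supported in

$$U_i=[x_i-\epsilon_i,\ x_i+\epsilon_i],\qquad \epsilon_i=\exp(-i^4-e^{2x_i+2}).$$

Take $h$ proportional to

$$e^{-\cosh x}+\sum_{i\ge1}e^{-i^2}\kappa_i(x).$$

The sum is locally finite, so $h$ is smooth and positive. The assertions about $\Omega$ are immediate.

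In case (a), the transform of $e^{-\cosh x}$ has order $1$. For large $t$ we have $\sup_i(tx_i-i^2/2)\le Ct^\rho$ and $\sup_i(tx_i-i^2)\ge ct^\rho$. So $M$ has order $\rho$.

*The perturbation.* For a large integer $r$, put $m=r^2$, $N=\lceil r^{3/2}\rceil$ and

$$D(x)=\sinh^m\!\Big(\frac x{2m}\Big)\prod_{i=1}^N\frac{e^{(x-x_i)/(2N)}-1}{2}.$$

Each of the $m+N$ factors is the transform of a two-point signed measure of norm at most $1$. Their convolution $\nu$ is supported in $[-\frac12,1]$, has $|\nu|\le1$, and satisfies $D=L\nu$. In particular, $|D|$ and $|D'|$ are at most $e^{|x|}$. Since $|\sinh t|\le|t|e^{|t|}$, we also have

$$|D(x)|\le(|x|/2m)^me^{|x|}. \tag{2.5}$$

At $x_r$, the function $D$ vanishes. Since $|x_r-x_i|\ge c/N$ for $i\ne r$, $i\le N$, and $N\log N=o(m)$,

$$d:=|D'(x_r)|\ge(x_r/2m)^m(c/N^2)^N\ge e^{-Cm}(x_r/m)^m. \tag{2.6}$$

We next show that

$$\int\min(D^2,|D|)\,d\mu\le m^{-2m+o(m)}. \tag{2.7}$$

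The terms of $h$ fall into four groups.

1. For the term $e^{-\cosh x}$, use (2.5) and $\int x^{2m}e^{2|x|-\cosh x}dx\le m^{o(m)}$. The latter holds because $\cosh x$ grows faster than every power of $|x|$.
2. On the $U_i$ with $x_i+1\le\log m$, (2.5) gives $D^2\le m^2(\log m/2m)^{2m}$.
3. For the other $i\le N$, we have $\epsilon_i\le e^{-m^2}$ and $D(x_i)=0$. These terms contribute at most $Ce^{-m^2}\sum_ie^{x_i+1-i^2}\le Ce^{-m^2}$.
4. The terms with $i>N$ contribute at most $C\sum_{i>N}e^{x_i+1-i^2}\le Ce^{-cm^{3/2}}$.

This proves (2.7).

*The priors.* Put $\lambda_\pm=\delta_0+w\delta_\zeta+\nu^\pm$. Choose $\zeta\in\{-1,1\}$ and $w\ge0$ so that

$$\alpha_{\lambda_+}(x_r)+\alpha_{\lambda_-}(x_r)=0.$$

Since $|\theta_0|<1$, this is possible with $w\le Ce^{2x_r}$. Hence $1\le c_{\lambda_\pm}\le Ce^{2m}$.

Because $\alpha_{\lambda_+}-\alpha_{\lambda_-}=D'-\theta_0D$, the two values at $x_r$ have opposite signs and modulus $d/2$. On $U_r$ their derivatives are bounded by $Ce^{3m}$, while $\epsilon_r\le e^{-m^2}$. By (2.6), for large $r$ they have opposite signs and modulus at least $d/4$ throughout $U_r$.

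Since $L\lambda_\pm\ge1$ and $L\lambda_+-L\lambda_-=D$,

$$\big(\sqrt{L\lambda_+}-\sqrt{L\lambda_-}\big)^2\le\min(D^2,|D|).$$

Fix $\eta\in(0,1)$. Given $n$, take the least $r$ with $m^{(2-\eta)m}\ge4n$. Then $m\log m\sim(\log n)/(2-\eta)$, and by (2.7) Lemma 1.1 applies for all large $n$.

At each point of $U_r$, the error probabilities of any test under the two priors therefore sum to at least $1/2$. Since $\mu(U_r)\ge ce^{-m}$, (2.3) and (2.6) give

$$\mathcal T_n\ge e^{-Cm}(x_r/m)^m.$$

In case (a), $x_r/m=m^{-1/\rho}$, so the right side is $n^{-1/(\rho(2-\eta))+o(1)}$, and $\eta$ is arbitrary. In case (b), it is $m^{-o(m)}=n^{-o(1)}$. In case (c), it is at least $e^{-Cm}$, with $m=O(\Lambda_n)$. ∎

**Corollary 2.1.** There is an exponential family with positive, infinitely differentiable $h$ and $\Omega=\mathbb R$ that has the following property. For every empirical Bayes procedure for estimating $\theta$, there is a fixed prior on $[-1,1]$ at which the excess risk is not $O(n^{-s})$ for any $s>0$.

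**Proof.** The family of Theorem 2.3(b) has $\gamma=0$, by Theorem 1.1(a). Apply Theorem 1.1(b) with $s=1,\frac12,\frac13,\dots$, and then Baire's theorem. ∎

**Remark.** Thus no moment condition on the prior can by itself secure a polynomial rate of estimation for all $h$. Over sub-Gaussian Lebesgue carriers the exponent that can be guaranteed is exactly $\frac12$, since the carrier constructed for $\rho=2$ is sub-Gaussian. Theorem 2.3(a) also shows that the square root in Yu's inequality (2.4) cannot be improved.

When $\Omega\ne\mathbb R$, we have found the worst rate over all $h$ up to the constant multiplying $\Lambda_n$. The exponent of an individual family in that case is not determined here.

## APPENDIX. CLASSICAL FACTS AND THE CONSTRUCTION OF PROCEDURES

### 1. Classical Facts.

For (F1)–(F3) see DeVore and Lorentz (1993) and Borwein and Erdélyi (1995). For (F4) see Boas (1954) and Lukacs (1970).

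**(F1)** (Bernstein) A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^N$ at each complex $z$. Its coefficients are therefore at most $3^N$ in modulus.

**(F2)** (Bernstein) If $F$ is analytic in a neighborhood of $[-1,1]$, then $d_N(F)\le Ce^{-cN}$. If $F$ is continuous and $d_N(F)^{1/N}\to0$, then $F$ is entire. If $d_N(F)\le C^NN^{-N/\tau}$, its order is at most $\tau$. The last two assertions follow from (F1) by summing the differences of successive best approximants.

**(F3)** (Remez) If $\Gamma\subset[-a,a]$ has positive Lebesgue measure and $R$ is a polynomial of degree at most $N$, then $\sup_{[-a,a]}|R|\le C^N\sup_\Gamma|R|$. The constant depends only on $a$ and the measure of $\Gamma$.

**(F4)** An entire function of order less than $\tau$ has $i$-th Taylor coefficient $O(i^{-i/\tau})$. An entire quotient of two entire functions of order at most $\tau$ has order at most $\tau$. A zero-free entire function of finite order is the exponential of a polynomial (Hadamard). If such a function is a moment generating function, the polynomial has degree at most two (Marcinkiewicz).

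### 2. From Kernels to Procedures.

Here $\Omega$ is arbitrary. Let $W_t(z,y)$ and $V_t(z,y)$, $t\ge1$, be measurable kernels.

Consider independent $k$-vectors $Y_1,Y_2,\dots$, where $Y_t$ has $\mu^k$-density $w_t(y)=\prod_{l\le k}p_{\theta_{t,l}}(y_l)$. The target at step $t$ is $\ell^{[t]}=\ell(\theta_{t,k})$. Put

$$\hat w_t(y)=\prod_{l\le k}W_t(Y_{t,l},y_l),\qquad \hat g_t(y)=V_t(Y_{t,k},y_k)\prod_{l<k}W_t(Y_{t,l},y_l),$$

and let $w_0(y)=\prod_{l\le k}\min_{\theta\in\Theta} p_\theta(y_l)$. With $\operatorname{tr}$ denoting retraction to $[-B,B]$, define $\varphi_1=0$ and, pointwise in $y$,

$$\varphi_{t+1}=\operatorname{tr}\Big(\varphi_t-\frac{2\xi_t}{t\,w_0}\Big),\qquad \xi_t=\hat w_t\varphi_t-\hat g_t.$$

The estimate of $\ell^{[t]}$ is $\varphi_t(Y_t)$.

In the extended problem, the windows $(X_{i-k+1},\dots,X_i)$ with $i$ in one residue class modulo $k$ are disjoint. Run a separate copy of the recursion on each class. In the empirical Bayes problem, take $k=1$ and $\psi_n=n^{-1}\sum_{t\le n}\varphi_t$.

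**Lemma A.1.** Let $T>0$, and let $\|\cdot\|_T$ be the $L_2(\mu)$ norm over $|y|\le T$. Suppose that $A_t,S_t\ge1$ and that, for all $\theta\in\Theta$,

$$\begin{gathered}E_\theta\|W_t(X,\cdot)\|_T^2\le A_t,\qquad E_\theta\|V_t(X,\cdot)\|_T^2\le S_t,\\ \|E_\theta W_t(X,\cdot)-p_\theta\|_T+\|E_\theta V_t(X,\cdot)-\ell(\theta)p_\theta\|_T\le\beta_t.\end{gathered} \tag{A.1}$$

Then, for $n\ge k$, both $\sup_{\underline\theta}D_n^k$ and $\sup_G\mathcal E_n(\psi_n,G)$ are at most

$$\frac{Ce^{3kT}}n\sum_{t\le n}\Big\{\frac{A_t^kS_t}t+\beta_t^2(1+\beta_t)^{2k}\Big\}+C\sup_\theta P_\theta(|X|>T), \tag{A.2}$$

where $C$ does not depend on $T$ or on the kernels.

**Proof.** Fix a comparison rule $\psi$ with values in $[-B,B]$, and put $\Delta_t=\varphi_t-\psi$. Since $Y_t$ is independent of $\varphi_t$, the difference of the two risks at step $t$ is $\int r_t\,d\mu^k$, where

$$r_t=E\{2w_t(\varphi_t-\ell^{[t]})\Delta_t-w_t\Delta_t^2\}.$$

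Fix $y$. Given $Y_1,\dots,Y_{t-1}$, the mean of $\xi_t$ differs from $w_t(\varphi_t-\ell^{[t]})$ by at most

$$b_t=B|E\hat w_t-w_t|+|E\hat g_t-\ell^{[t]}w_t|.$$

Retraction does not increase the distance to $\psi$, so

$$2\xi_t\Delta_t\le\frac{tw_0}2(\Delta_t^2-\Delta_{t+1}^2)+\frac{2\xi_t^2}{tw_0}.$$

Also $2b_t|\Delta_t|\le w_0\Delta_t^2/2+2b_t^2/w_0$ and $w_t\ge w_0$. Combining these,

$$r_t\le\frac{w_0}2E\{(t-1)\Delta_t^2-t\Delta_{t+1}^2\}+\frac2{w_0}\Big(\frac{E\xi_t^2}t+b_t^2\Big). \tag{A.3}$$

Summed over $t$, the first term telescopes to a nonpositive quantity.

Integrate the second term over the cube $[-T,T]^k$, on which $1/w_0\le Ce^{kT}$. Independence of the coordinates of $Y_t$ gives

$$\int_{[-T,T]^k} E\xi_t^2\,d\mu^k\le CA_t^kS_t.$$

Replacing one factor at a time in $E\hat w_t$ and $E\hat g_t$, and using $\|p_\theta\|_T\le Ce^T$, gives

$$\int_{[-T,T]^k}b_t^2\,d\mu^k\le Ce^{2kT}\beta_t^2(1+\beta_t)^{2k}.$$

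Off the cube, use $r_t\le4B^2w_t$. The integral of this bound is at most $4B^2k\sup_\theta P_\theta(|X|>T)$.

Add the bounds for the $k$ residue classes, using the same $\psi$ in each. The infimum in (1.2) may be restricted to rules with values in $[-B,B]$, and $n-k+1\ge n/k$. This gives (A.2) for $D_n^k$.

For the empirical Bayes problem, apply the case $k=1$ with $\psi=\psi_G$, conditionally on the parameters. Averaging over i.i.d. parameters bounds

$$n^{-1}\sum_{t\le n}E\int(\varphi_t-\psi_G)^2f_G\,d\mu$$

by (A.2). By convexity, this average is at least $\mathcal E_n(\psi_n,G)$. ∎
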